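# Brewing at Depth: Exact Prompt-Shift Laws for Implicit Distillation in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Li interpret in-context learning as knowledge distillation. For one attention layer, they bound the offset of the distilled weights linearly in a maximum mean discrepancy (MMD) between the prompt and target distributions. We determine what this law becomes at every depth, with any number of heads and no dependence on the dimension. The linear law holds for deep Transformers once the kernel is adapted to the target. With the original kernel it fails from the second layer on: for $L$-layer attention networks, the worst offset at MMD $\varepsilon$ is

$$\exp\Big(-\big(2\operatorname{arsinh}b_L+o(1)\big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),$$

where $b_L$ solves an explicit recursion. Over all bounded kernels chosen without seeing the target, the supremum of attainable Hölder exponents is exactly $\min\{1,\frac4\pi\arctan b_L\}$. One explicit kernel attains every smaller exponent, at all depths simultaneously.

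## 1 Introduction

In-context learning (ICL) lets a frozen Transformer adapt to a task through the demonstrations in its prompt. One explanation treats attention as a gradient step on a hidden reference model [DSD+23, RL24]. Li, Liu and Li [LLL25] read the formation of this model as knowledge distillation (KD), with the values as teacher. Their Theorem 4.1 bounds the offset of the distilled weights linearly in an MMD between the prompt and the target, and they propose ranking prompts by this MMD. The theorem covers one head in one layer, and they leave realistic architectures to future work.

Deep networks are known to be stable in Wasserstein distance [VBT21, CAP24, CNF26], and to converge at rate $N^{-1/2}$ on $N$ tokens sampled from the target itself [CLLR26]. (Appendix A reviews related work.) Neither result gives a dimension-free MMD bound for a shifted prompt. In high dimension, two distributions can be arbitrarily close in MMD and at constant Wasserstein distance. To our knowledge, the dependence on MMD has not been determined even for two layers.

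We make two contributions. First, we extend the linear law to every depth, including Lipschitz feed-forward blocks, using a kernel computed from a forward pass on the target (Theorem 3.1). Second, and mainly, we find the exact laws for deep attention networks when the kernel is fixed in advance. The kernel of [LLL25] gives no Hölder bound at all, and we identify its modulus down to the constant in the exponent (Theorem 4.2). We then find the best exponent that any kernel can give (Theorem 4.3). Both answers depend on one number, which measures how close to the real tokens a softmax denominator can have a complex zero.

## 2 Preliminary

### 2.1 Deep Implicit Distillation: Definitions and Setup

**Tokens and features.** Input tokens lie in the unit ball $\mathbb B\subset\mathbb R^d$. The prompt distribution is $Q$ and the target distribution is $\mathcal D$. We use the softmax feature map

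$$\phi(u)=\bigoplus_{n\ge0}\frac{u^{\otimes n}}{\sqrt{n!}},\qquad \langle\phi(u),\phi(u')\rangle=e^{\langle u,u'\rangle}.$$

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A kernel $k$ with feature map $\Psi$ has $\mathrm{MMD}_k=\|\int\Psi\,d(Q-\mathcal D)\|$.

**Network.** There are $L$ layers with $H$ heads each. The matrices $W^Q_{\ell h},W^K_{\ell h},W^V_{\ell h}$ have norm at most $\Lambda$, where $\Lambda\ge1$. They absorb the temperature and the output projection. Layer $\ell$ ends with a tokenwise $\Lambda$-Lipschitz block $G_\ell$ satisfying $\|G_\ell(0)\|\le\Lambda$. An *attention network* has $G_\ell=\mathrm{id}$.

**ICL process.** Under a context distribution $\mu$, a token $x$ enters layer $\ell$ in state $F^\mu_\ell(x)$, with $F_1^\mu(x)=x$. Each head forms a distilled weight and a normalizer,

$$W_{\ell h}(\mu)=\int W^V_{\ell h}F^\mu_\ell\;\phi(W^K_{\ell h}F^\mu_\ell)^\top d\mu,\qquad z_{\ell h}(\mu)=\int\phi(W^K_{\ell h}F^\mu_\ell)\,d\mu .$$

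Residual softmax attention is then exactly

$$F^\mu_{\ell+1}=G_\ell\Big(F^\mu_\ell+\sum_h\frac{W_{\ell h}(\mu)\,\phi(W^Q_{\ell h}F^\mu_\ell)}{\langle z_{\ell h}(\mu),\phi(W^Q_{\ell h}F^\mu_\ell)\rangle}\Big).\tag{1}$$

We study the weight offset and the output error,

$$\Delta_L=\max_h\|W_{Lh}(Q)-W_{Lh}(\mathcal D)\|_F,\qquad E_L=\sup_{x\in\mathbb B}\|F^Q_{L+1}(x)-F^{\mathcal D}_{L+1}(x)\|.$$

All upper and lower bounds stated for $\Delta_L$ also hold for $E_L$, and the proofs cover both.

### 2.2 Connection to the One-Layer Bound

Put $\psi_{\ell h}(u)=u\otimes\phi(W^K_{\ell h}u)$ and $K=W^K_{11}$. The kernel of [LLL25] is

$$k_{\rm sm}(x,y)=\langle\psi_{11}(x),\psi_{11}(y)\rangle=\langle x,y\rangle e^{\langle Kx,Ky\rangle}.$$

**Lemma 2.1 (One-Layer Offset Bound, after Theorem 4.1 in [LLL25]).** *If $L=H=1$, then $\Delta_1\le\|W^V\|\,\mathrm{MMD}_{k_{\rm sm}}$.*

*Proof.* The offset is $(W^V\otimes I)\int\psi_{11}\,d(Q-\mathcal D)$. ∎

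Li et al. measure the offset from the minimizer of the target KD loss after whitening the features. With their learning rate set to one, this minimizer is $W_{11}(\mathcal D)$. We use $W_{Lh}(\mathcal D)$ as the reference directly, so no covariance needs to be invertible. Any other prompt-independent reference adds a fixed term by the triangle inequality. Corollary 4.4 treats fully optimized students without whitening.

## 3 A Linear Law at Every Depth

We begin with a kernel that may depend on the target:

$$k_{\mathcal D}(x,y)=\sum_{\ell\le L}\sum_h\big\langle\psi_{\ell h}(F^{\mathcal D}_\ell(x)),\psi_{\ell h}(F^{\mathcal D}_\ell(y))\big\rangle .$$

For $L=H=1$ it equals $k_{\rm sm}$. Define

$$\delta_L=\max_{\ell\le L,\,h}\Big\|\int\psi_{\ell h}(F^{\mathcal D}_\ell)\,d(Q-\mathcal D)\Big\|\le\mathrm{MMD}_{k_{\mathcal D}}.$$

**Theorem 3.1 (Offset Bound with a Target-Adapted Kernel).** *There is $C=C(L,H,\Lambda)$ such that:*

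**(i)** *$\Delta_L\le C\delta_L\le C\,\mathrm{MMD}_{k_{\mathcal D}}$.*

**(ii)** *Run the network on $N$ i.i.d. tokens from $Q$, with or without a causal mask. Let $X_{\ell i}$ be the state of token $i$ entering layer $\ell$, and let $\widehat W_{Lh}=\frac1N\sum_iW^V_{Lh}X_{Li}\,\phi(W^K_{Lh}X_{Li})^\top$. Then*

$$\mathbb E\|\widehat W_{Lh}-W_{Lh}(Q)\|_F\le C/\sqrt N .$$

*Proof.* Constants depend only on $L,H,\Lambda$.

*Step 1: One statistic per head.* Attention outputs are convex combinations of values, so all states have norm at most some constant $R$. Put $\bar\psi_{\ell h}(\mu)=\int\psi_{\ell h}(F_\ell^\mu)\,d\mu$. Then

$$W_{\ell h}=(W^V_{\ell h}\otimes I)\bar\psi_{\ell h},\qquad z_{\ell h}=1\oplus J\bar\psi_{\ell h},$$

where $J$ acts on tensors of order $n\ge1$ as $n^{-1/2}W^K_{\ell h}\otimes I$. In particular, $\|J\|\le\Lambda$.

*Step 2: Each layer is Lipschitz.* On a ball of radius $r$ we have $\|u^{\otimes n}-u'^{\otimes n}\|\le nr^{n-1}\|u-u'\|$. Hence $\phi$ and $\psi_{\ell h}$ are bounded and Lipschitz on balls, with dimension-free constants. The denominators in (1) are at least $e^{-\Lambda^2R^2}$. So (1) is $C$-Lipschitz in the state and in $(\bar\psi_{\ell h})_h$, as long as these are averages over states of norm at most $R$.

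*Step 3: Recursion.* Starting from $E_0=0$, we get

$$\|\bar\psi_{\ell h}(Q)-\bar\psi_{\ell h}(\mathcal D)\|\le\delta_L+CE_{\ell-1},\qquad E_\ell\le C(\delta_L+E_{\ell-1}).$$

Thus $\Delta_L\le C\delta_L$, and $E_\ell\le C\delta_L$ for all $\ell\le L$.

*Step 4: Finite prompts.* We show by induction on $\ell$ that $\mathbb E\|X_{\ell i}-F^Q_\ell(x_i)\|\le C/\sqrt i$. The left side is zero for $\ell=1$. Assume the bound at layer $\ell$. The vectors $\psi_{\ell h}(F^Q_\ell(x_j))$ are i.i.d. and bounded, so

$$\mathbb E\Big\|\frac1n\sum_{j\le n}\psi_{\ell h}(X_{\ell j})-\bar\psi_{\ell h}(Q)\Big\|\le\frac C{\sqrt n}+\frac Cn\sum_{j\le n}\frac1{\sqrt j}\le\frac{C'}{\sqrt n}.$$

Position $i$ uses $n=i$ or $n=N$, so Step 2 completes the induction. The display with $\ell=L$ and $n=N$ gives (ii). ∎

**Discussion.** By (ii), the bias $\max_h\|\mathbb E\widehat W_{Lh}-W_{Lh}(\mathcal D)\|_F$ is within $C/\sqrt N$ of $\Delta_L$. All later results therefore transfer to finite prompts. The argument rests on the context entering each layer through an average. Chen et al. [CLLR26] use the same structure, and the $N^{-1/2}$ rate for deep unmasked networks is theirs.

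With arbitrary Lipschitz blocks, adapting the kernel to the target is unavoidable.

**Proposition 3.2 (Lipschitz Blocks Defeat Every Fixed Kernel).** *For each power of two $n\ge2$, there is a network with $d=2n$, $L=2$ and $H=\Lambda=1$ with the following property. For every kernel with $k(x,x)\le1$, some $Q,\mathcal D$ satisfy $\mathrm{MMD}_k\le(n-1)^{-1/2}$ and $\Delta_2\ge1/4$.*

The proof is in Appendix B.

## 4 The Impact of Prompt Shift under a Fixed Kernel

Ranking prompts before any inference requires a kernel that does not depend on the target. In view of Proposition 3.2, we now consider attention networks.

Fix $L\ge2$, $H\ge1$, $\beta,v>0$ and $\Lambda\ge\max\{1,\beta,v\}$. An attention network and a target $\mathcal D$ form an *admissible pair* if, for all $\ell<L$,

$$\max_h\sup_y\|(W^Q_{\ell h})^\top W^K_{\ell h}F^{\mathcal D}_\ell(y)\|\le\beta,\qquad\sum_h\sup_y\|W^V_{\ell h}F^{\mathcal D}_\ell(y)\|\le v,$$

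where $y$ ranges over the support of $\mathcal D$. Thus $\beta$ bounds the effective keys and $v$ bounds the values. Every attention network is admissible for suitable parameters. The prompt $Q$ is any distribution on $\mathbb B$.

Let $g(b)=b+v\tan(\beta b)$, an increasing bijection from $[0,\frac\pi{2\beta})$ to $[0,\infty)$. The *critical widths* are

$$b_2=\frac\pi{2\beta},\qquad b_{L+1}=g^{-1}(b_L).$$

Since $(1+v\beta)b\le g(b)=(1+v\beta)b+O(b^3)$, we have $b_L\asymp(1+v\beta)^{-L}$ for fixed $\beta,v$.

All our upper bounds come from one estimate in terms of the moment gaps $M_n=\int x^{\otimes n}\,d(Q-\mathcal D)$, measured in the Euclidean tensor norm.

**Theorem 4.1 (Dimension-Free Moment Bound).** *Let $\tau\ge0$ and $0<\theta\le1$. Assume either* **(a)** *$\sinh(\tau+\theta\log5)<b_L$, or* **(b)** *$\tau=0$ and $\tan(\pi\theta/4)<b_L$. Then there is $C=C(L,H,\Lambda,\beta,v,\tau,\theta)$ such that, for every admissible pair in every dimension and every $Q$,*

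$$\Delta_L\le C\rho,\qquad\rho:=\sup_{n\ge1}\;e^{-\tau n}\Big(\frac{\|M_n\|}{1+n}\Big)^{\theta}.$$

*Sketch of proof.*

*Step 1: Choose a norm.* We build a Banach algebra of functions of the input token whose integrals against $Q-\mathcal D$ are controlled by $\rho$. By Theorem 3.1, it suffices to bound the states $F_\ell^{\mathcal D}$ in this algebra.

*Step 2: Invert the denominators.* We place all admissible pairs, of all dimensions, in one product algebra. A sampling argument shows that every character sends a softmax denominator into a sector of the right half-plane. Gelfand's theorem then bounds all the reciprocals uniformly.

*Step 3: Track imaginary parts.* One layer increases the imaginary part seen by a character from $b$ to at most $g(b)$. Starting below $b_L$ keeps it below $\frac\pi{2\beta}$ whenever a denominator must be inverted.

The full proof is in Appendix C. ∎

**Theorem 4.2 (Exact Offset Law for the Softmax Kernel).** *Fix $\varsigma\in(0,1]$. Let $\Omega_L(\varepsilon)$ be the supremum of $\Delta_L$ over all dimensions, all admissible pairs with $\|Kx\|\ge\varsigma\|x\|$ for every $x$, and all $Q$ with $\mathrm{MMD}_{k_{\rm sm}}\le\varepsilon$. As $\varepsilon\to0$,*

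$$\Omega_L(\varepsilon)=\exp\Big(-\big(2\operatorname{arsinh}b_L+o(1)\big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

*The lower bound holds for one fixed network with $d=2$, one active head and $K=I$.*

*Sketch of proof.* The kernel weights $\|M_n\|$ by roughly $(n!)^{-1/2}$. An MMD of $\varepsilon$ therefore controls moments up to order $n\approx2\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and Theorem 4.1(a) gives the upper bound. For the lower bound, two anchor tokens give the state map a pole near $ib_L$. A Chebyshev perturbation of the other tokens preserves all moments below order $n$ and moves the weights by about $e^{-n\operatorname{arsinh}b_L}$. The full proof is in Appendices D and E. ∎

**Discussion.** The kernel of [LLL25] does control every layer, uniformly in the dimension. From the second layer on, however, the worst offset decays more slowly than every power of the MMD. Some condition on $K$ is necessary, since for $K=0$ the MMD compares only the means.

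We next ask how much a better kernel can gain. Put

$$k_*(x,y)=1-\sqrt{1-\langle x,y\rangle},\qquad\theta_L=\min\Big\{1,\frac4\pi\arctan b_L\Big\}.$$

**Theorem 4.3 (The Optimal Exponent over All Kernels).**

**(i)** *For every $0<\theta<\theta_L$, there is a dimension-free $C$ such that $\Delta_L\le C\,\mathrm{MMD}_{k_*}^{\theta}$ for all admissible pairs and all $Q$. If $b_L>1$, this also holds with $\theta=1$.*

**(ii)** *There are attention networks $\mathsf T_m$ on $\mathbb R^{2m}$ with the following property. Let $k_m$ be any positive semidefinite kernels with $k_m(x,x)\le1$, possibly chosen using the weights of $\mathsf T_m$. Suppose that, with one constant $C$,*

$$\Delta_L\le C\,\mathrm{MMD}_{k_m}^\theta$$

*for all $m$ and all finitely supported $Q,\mathcal D$ with $(\mathsf T_m,\mathcal D)$ admissible. Then $\theta\le\theta_L$.*

*Sketch of proof.* The Taylor coefficients of $k_*$ decay only polynomially, so (i) follows from Theorem 4.1(b). For (ii), the anchors select a random direction on a Boolean cube. Averaging over this direction reduces every kernel to a moment problem on $[-1,1]$. A bound with exponent $\theta$ then forces the state map to continue analytically up to height $\tan(\pi\theta/4)$ on the imaginary axis, and this height cannot pass the pole. The full proof is in Appendix F. ∎

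**Corollary 4.4 (Fully Optimized Students).** *For $\lambda>0$, let $W^\lambda_{Lh}(\mu)$ minimize*

$$\int\|W\phi(W^K_{Lh}F^\mu_L)-W^V_{Lh}F^\mu_L\|^2\,d\mu+\lambda\|W\|_F^2 .$$

*The upper bounds of Theorems 4.1–4.3 hold for $\|W^\lambda_{Lh}(Q)-W^\lambda_{Lh}(\mathcal D)\|_F$, with an extra factor $\lambda^{-1}+\lambda^{-2}$.*

The proof is at the end of Appendix C.

**Discussion.** For two layers there is a sharp threshold. A dimension-free linear law with a fixed kernel holds when $\beta<\pi/2$ and is impossible when $\beta>\pi/2$. For large $\beta$ we have $\theta_2\sim2/\beta$, and at large depth each further layer divides the exponent by about $1+v\beta$. The kernel $k_*$ uses neither the weights nor the depth. On unit-norm tokens it equals $1-\|x-y\|/\sqrt2$, so its squared MMD is a multiple of the energy distance.

## 5 Discussion and Future Work

The linear relation between prompt shift and distilled weights extends to deep Transformers if the discrepancy is measured in the target's hidden states. If the kernel is fixed in advance, depth has a cost, and for attention networks $b_L$ gives that cost exactly.

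Three questions remain. The constants in Theorem 4.1 come from Gelfand's theorem and are not explicit. The endpoint $\theta=\theta_L$ is undecided when $b_L\le1$. Finally, structured feed-forward blocks, such as smooth networks with bounded path norm, lie between Proposition 3.2 and Theorem 4.3 and may have exact exponents of their own.

## Appendix A. Related Works

**Stability of attention.** Wasserstein Lipschitz bounds for bounded tokens appear in [VBT21, CAP24]. Cole et al. [CNF26] prove Wasserstein Hölder bounds for deep networks on sub-Gaussian data, without claiming optimal exponents. Their loss of regularity comes from unbounded tails, whereas ours occurs on the unit ball. Sampling rates are given in [BB25, BLPV25], and at depth with dimension-free constants in [CLLR26].

**Kernel approximation.** Shalev-Shwartz et al. [SSS11] approximate one sigmoid unit in a dot-product kernel space at dimension-free cost. This is the closest precedent for Theorem 4.3(i). Averaging over symmetries to defeat all kernels is an idea from [DLS14], and hiding a moment-matched distribution in a random direction is used in [DKS17]. Complex-analytic treatments of related moment problems appear in population recovery [PSW17]. The Hadamard argument in Appendix B is standard in margin lower bounds.

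**Uniform inversion.** A lower bound on a function need not bound the norm of its reciprocal in a Banach algebra. This problem is studied in [Nik99], and passing to an algebra of bounded families is a classical device for it. We locate the characters of that algebra using Maurey's sampling argument [Pis81]. Keeping a partition function nonzero by confining its terms to a sector is familiar from [Bar16].

## Appendix B. Proof of Proposition 3.2

Write tokens as $(x',x'')\in\mathbb R^n\times\mathbb R^n$. Let $(A_{ij})$ be a Hadamard matrix whose first column is all ones. For $j\ge2$, let $Q_j$ and $\mathcal D_j$ be the probability measures

$$\tfrac12\delta_{(0,e_j)}+\tfrac1{2n}\sum_i(1\pm A_{ij})\delta_{(e_i,0)},$$

with the plus and minus sign respectively.

Both layers have $W^Q=0$ and $W^K=I$. The first has $W^V(x',x'')=(0,x'')$, so under either context it moves $(e_i,0)$ to $(e_i,e_j/2)$. These $n^2$ points and the origin are pairwise at distance at least $1/\sqrt2$. Hence some 1-Lipschitz real function $\gamma$ has $\gamma(0)=0$ and $\gamma(e_i,e_j/2)=A_{ij}/4$. Take $G_1(u)=\gamma(u)(e_1,0)$, and in the second layer take $W^V=I$ and $G_2=\mathrm{id}$.

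The mean states entering layer 2 differ in norm by $\frac1n\sum_iA_{ij}^2/4=1/4$. The mean state is both the degree-zero block of the distilled weight and the attention output. So $\Delta_2,E_2\ge1/4$. By orthogonality,

$$\sum_{j\ge2}\mathrm{MMD}_k(Q_j,\mathcal D_j)^2\le\sum_{j=1}^n\Big\|\frac1n\sum_iA_{ij}\Psi(e_i,0)\Big\|^2=\frac1n\sum_i\|\Psi(e_i,0)\|^2\le1 .$$

Some $j\ge2$ therefore has the required MMD. ∎

## Appendix C. Complete Proof of Theorem 4.1

### Step 1: The algebra

A polynomial on $\mathbb B$ with values in a complex Hilbert space has a unique expansion $p(x)=\sum_nT_nx^{\otimes n}$, where $T_n$ is linear on the symmetric tensors of order $n$. Real spaces are complexified. Put

$$[p]=\sum_n(1+n)\|T_n\|,\qquad\mathcal N(p)=e^{\tau\deg p}\,\|p\|_\infty^{1-\theta}\,[p]^\theta,$$

where $\|\cdot\|_\infty$ is the supremum over the real ball $\mathbb B$ and $\mathcal N(0)=0$. For a function $f$ on $\mathbb B$, define

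$$\|f\|_{\mathcal A}=\inf\Big\{\sum_j\mathcal N(p_j):f=\sum_{j\ge1}p_j\text{ on }\mathbb B\Big\}.$$

Since $\|p\|_\infty\le[p]$, we have $\|f\|_\infty\le\|f\|_{\mathcal A}$. Thus $\|\cdot\|_{\mathcal A}$ is a norm on the functions where it is finite. It is complete, because concatenating decompositions sums every absolutely convergent series.

Operator norms multiply under tensor products, and $1+i+j\le(1+i)(1+j)$. Hence $\mathcal N(p\otimes q)\le\mathcal N(p)\mathcal N(q)$. For linear maps $A$ and constants $c$, we obtain

$$\|f\otimes f'\|_{\mathcal A}\le\|f\|_{\mathcal A}\|f'\|_{\mathcal A},\quad\|Af\|_{\mathcal A}\le\|A\|\|f\|_{\mathcal A},\quad\|c\|_{\mathcal A}=\|c\|,\quad\|\mathrm{id}\|_{\mathcal A}\le2e^\tau.\tag{2}$$

In particular,

$$\|\phi(f)\|_{\mathcal A}\le\sum_n\|f\|_{\mathcal A}^n/\sqrt{n!}.\tag{3}$$

For a nonconstant polynomial, $\|\int p\,d(Q-\mathcal D)\|$ is at most $2\|p\|_\infty$. It is also at most $[p]\max_{1\le n\le\deg p}\|M_n\|/(1+n)$. The geometric mean of these bounds, with weights $1-\theta$ and $\theta$, is at most $2\mathcal N(p)\rho$. Constants integrate to zero. Summing over a decomposition gives

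$$\Big\|\int f\,d(Q-\mathcal D)\Big\|\le2\rho\,\|f\|_{\mathcal A}.\tag{4}$$

### Step 2: All dimensions at once

Let $\mathcal C$ be the set of all admissible pairs in all dimensions. A *family* $f=(f_\iota)_{\iota\in\mathcal C}$ assigns to each pair a function on its input ball. Call it *bounded* if $\|f\|_{\mathfrak A}:=\sup_\iota\|f_\iota\|_{\mathcal A}<\infty$. The bounded scalar families form a commutative unital complex Banach algebra $\mathfrak A$.

A *character* is a nonzero multiplicative linear functional. We use Gelfand's theorem [Rud91, Chapters 10–11]: in a commutative unital complex Banach algebra, every character has norm one, and an element is invertible if and only if no character vanishes on it.

If $c$ is a family of real constants in $[a,a']$, then $c-\lambda$ is invertible for every $\lambda\in\mathbb C\setminus[a,a']$. So $\chi(c)\in[a,a']$ for every character $\chi$. Characters are therefore real and order-preserving on bounded families of real constants.

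For a bounded family $F$ of $\mathbb R^{d_\iota}$-valued functions, define its *width*

$$\operatorname{wd}(F)=\sup_{\chi,u}|\operatorname{Im}\chi(\langle u,F\rangle)|.$$

Here $\chi$ ranges over characters and $u=(u_\iota)$ over families of real vectors of norm at most one. Write $F_\ell$ for the family of target states $F_\ell^{\mathcal D}$.

### Step 3: The input width

**Lemma C.1.** *We have $\operatorname{wd}(F_1)\le\sinh(\tau+\theta\log5)$. If $\tau=0$, then also $\operatorname{wd}(F_1)\le\tan(\pi\theta/4)$.*

*Proof.* Let $\zeta=\chi(\langle u,F_1\rangle)$. For a polynomial $q(s)=\sum c_ns^n$, applying $\chi$ to $q(\langle u,F_1\rangle)$ gives

$$|q(\zeta)|\le e^{\tau\deg q}\Big(\max_{[-1,1]}|q|\Big)^{1-\theta}\Big(\sum_n(1+n)|c_n|\Big)^\theta.\tag{5}$$

For the $n$th Chebyshev polynomial, the last sum is at most $(1+n)(1+\sqrt2)^n\le5^n$. Write $\zeta=\cos(\alpha+iy)$ with $\alpha,y$ real. Then

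$$\sinh(n|y|)\le|\cos n(\alpha+iy)|\le e^{(\tau+\theta\log5)n}\quad\text{for all }n.$$

So $|y|\le\tau+\theta\log5$. Since $|\operatorname{Im}\zeta|\le\sinh|y|$, the first claim follows.

Now let $\tau=0$. Taking $q=s^n$ with $n\to\infty$ shows $|\zeta|\le1$. For $0<r<1$ and $\lambda\in\mathbb R$, let

$$q(s)=\exp\Big(i\lambda\log\frac{1+rs}{1-rs}\Big).$$

This function has modulus one on $[-1,1]$. On $|s|<1/r$ it is holomorphic and bounded by $e^{\pi|\lambda|/2}$. Cauchy's estimate gives $\sum(1+n)|c_n|\le e^{\pi|\lambda|/2}(1-r)^{-2}$.

The Taylor polynomials of $q$ converge uniformly on the closed unit disc, so (5) holds for $q$. Taking logarithms and letting $\lambda\to\pm\infty$ gives

$$\Big|\arg\frac{1+r\zeta}{1-r\zeta}\Big|\le\frac{\pi\theta}2 .$$

With $y=r|\operatorname{Im}\zeta|$, the left side equals $\arctan\frac{2y}{1-|r\zeta|^2}$, which is at least $\arctan\frac{2y}{1-y^2}=2\arctan y$. Let $r\to1$. ∎

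### Step 4: One layer

**Lemma C.2.** *Let $\omega_1,\dots,\omega_r\ne0$ satisfy $|\arg\omega_j|\le\alpha<\pi/2$, and let $s_j\in[-a,a]$. Then*

$$\Big|\operatorname{Im}\frac{\sum_js_j\omega_j}{\sum_j\omega_j}\Big|\le a\tan\alpha.$$

*Proof.* The left side is convex in $(s_j)$, so we may take $s_j=\pm a$. The ratio is then $a(A-B)/(A+B)$, where each of $A,B$ is zero or lies in the sector. If one is zero, the ratio is real. Otherwise let $\gamma\le2\alpha$ be the angle between them. Then

$$\Big|\operatorname{Im}\frac{A-B}{A+B}\Big|=\frac{2|A||B|\sin\gamma}{|A|^2+|B|^2+2|A||B|\cos\gamma}\le\frac{\sin\gamma}{1+\cos\gamma}\le\tan\alpha.\qquad∎$$

**Lemma C.3.** *Let $\ell<L$. If $F_\ell$ is bounded and $b=\operatorname{wd}(F_\ell)<\frac\pi{2\beta}$, then $F_{\ell+1}$ is bounded and $\operatorname{wd}(F_{\ell+1})\le g(b)$.*

*Proof.* Fix a head $h$ and drop the indices $\ell,h$ from its matrices. By (2) and (3), the following families are bounded:

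$$\Phi=\phi(W^QF_\ell),\qquad Z=\langle z(\mathcal D),\Phi\rangle,\qquad P=W(\mathcal D)\Phi .$$

Fix a family $u$ of real vectors of norm at most one, and put $s(y)=\langle u,W^VF_\ell(y)\rangle$. For each $\iota$, the pair $(z(\mathcal D),W(\mathcal D)^\top u)$ is the mean under $y\sim\mathcal D$ of the Hilbert space vector

$$\big(\phi(W^KF_\ell(y)),\;s(y)\,\phi(W^KF_\ell(y))\big).$$

Its norm is at most a constant $C_0$ independent of $\iota$. The average of $r$ independent copies has mean squared error at most $C_0^2/r$. So for each $\iota$ we can choose $y_1,\dots,y_r$ in the support of $\mathcal D$ whose average has error at most $C_0/\sqrt r$.

Define the families $a_j=(W^Q)^\top W^KF_\ell(y_j)$ and $s_j=s(y_j)$. Pairing the approximation with $\Phi$ and using (2), we get

$$Z=\frac1r\sum_{j\le r}e^{\langle a_j,F_\ell\rangle}+O(r^{-1/2}),\qquad\langle u,P\rangle=\frac1r\sum_{j\le r}s_je^{\langle a_j,F_\ell\rangle}+O(r^{-1/2}),\tag{6}$$

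with errors measured in the norm of $\mathfrak A$.

Let $\chi$ be a character and put $w_j=\chi(\langle a_j,F_\ell\rangle)$. By continuity, $\chi(e^{\langle a_j,F_\ell\rangle})=e^{w_j}$. Admissibility gives $\|a_j\|\le\beta$, so $|w_j|\le\beta\|F_\ell\|_{\mathfrak A}$ and $|\operatorname{Im}w_j|\le\beta b$. Applying $\chi$ to (6) and letting $r\to\infty$ gives

$$\operatorname{Re}\chi(Z)\ge e^{-\beta\|F_\ell\|_{\mathfrak A}}\cos(\beta b)>0 .$$

By Gelfand's theorem, $1/Z\in\mathfrak A$. This holds for every head, so (1) and (2) show that $F_{\ell+1}$ is bounded.

Let $v_h$ be the family of constants $\sup_y\|W^V_{\ell h}F_\ell(y)\|$, with $y$ in the support of $\mathcal D$. By Step 2, $\chi(s_j)$ is real and $|\chi(s_j)|\le\chi(v_h)$. Lemma C.2 and (6) now give

$$|\operatorname{Im}\chi(\langle u,P/Z\rangle)|\le\chi(v_h)\tan(\beta b).$$

Since $\sum_h\chi(v_h)\le v$, summing over heads and adding the residual term gives $\operatorname{wd}(F_{\ell+1})\le b+v\tan(\beta b)$. ∎

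### Step 5: Conclusion

Under (a) or (b), Lemma C.1 gives $\operatorname{wd}(F_1)<b_L$. By Lemma C.3 and induction, for every $\ell\le L-1$ the family $F_\ell$ is bounded and

$$\operatorname{wd}(F_\ell)<b_{L+1-\ell}\le\frac\pi{2\beta}.$$

One more application shows that $F_L$ is bounded. By (2) and (3), every $\psi_{\ell h}(F_\ell)$ with $\ell\le L$ is a bounded family. Now (4) gives $\delta_L\le C\rho$, uniformly over $\mathcal C$. Theorem 3.1 gives $\Delta_L,E_L\le C\rho$. ∎

**Proof of Corollary 4.4.** Write $W_\mu=W_{Lh}(\mu)$, and let $\Sigma_\mu$ be the second-moment operator of $\phi(W^K_{Lh}F^\mu_L)$ under $\mu$. Then $W^\lambda_{Lh}(\mu)=W_\mu(\Sigma_\mu+\lambda)^{-1}$.

The family $\phi(W^K_{Lh}F_L)^{\otimes2}$ is bounded, and $\phi^{\otimes2}$ is Lipschitz on balls. By (4),

$$\|\Sigma_Q-\Sigma_{\mathcal D}\|_F\le C\rho+CE_{L-1}\le C'\rho.$$

The resolvent identity bounds the offset by

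$$\lambda^{-1}\|W_Q-W_{\mathcal D}\|_F+\lambda^{-2}\|W_{\mathcal D}\|_F\|\Sigma_Q-\Sigma_{\mathcal D}\|\le C(\lambda^{-1}+\lambda^{-2})\rho .$$

The upper bounds in Appendices E and F use only estimates of $\rho$, so they apply here too. ∎

## Appendix D. The Networks Used in the Lower Bounds

Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$. In the network $\mathsf T_m$, all heads but the first are zero. The first head has $W^K=I$ in every layer, and

$$W^Qx=(0,\beta x'),\quad W^Vx=(vx'',0)\quad(\ell<L),\qquad W^Q=0,\quad W^V=I\quad(\ell=L).$$

Fix $\kappa\in(0,1)$ and put $t=\kappa/(1+\kappa)$. Take a unit vector $w\in\mathbb R^m$ and probability measures $\mu_\pm$ on tokens $(x',0)\in\mathbb B$. Set

$$Q=\tfrac{1-t}2\big(\delta_{(0,w)}+\delta_{(0,-w)}\big)+t\mu_+,\qquad\mathcal D=\tfrac{1-t}2\big(\delta_{(0,w)}+\delta_{(0,-w)}\big)+t\mu_- .$$

Define

$$f(s)=s+\frac{v\sinh\beta s}{\cosh\beta s+\kappa},\qquad\Gamma=f^{\circ(L-1)} .$$

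**Lemma D.1.** *The pair $(\mathsf T_m,\mathcal D)$ is admissible, and*

$$\min\{\Delta_L,E_L\}\ge t\,\Big|\int\Gamma(\langle w,x'\rangle)\,d(\mu_+-\mu_-)\Big| .$$

*Proof.* Layers $\ell<L$ never change the second block of a token. The anchors $(0,\pm w)$ therefore always have effective keys $(\pm\beta w,0)$ and values $(\pm vw,0)$. All other context tokens have zero effective key and zero value. This proves admissibility.

Under either context, each such layer replaces $s=\langle w,x'\rangle$ by

$$s+\frac{v(1-t)\sinh\beta s}{(1-t)\cosh\beta s+t}=f(s).$$

In layer $L$, the mean state is both the degree-zero block of the distilled weight and the attention output. Take the inner product of the difference of mean states with $(w,0)$. The anchor contributions cancel, which gives the bound. ∎

**Lemma D.2.** *There is $b(\kappa)>0$ such that $\Gamma$ is holomorphic on $|\operatorname{Im}s|<b(\kappa)$ and has simple poles at $\pm ib(\kappa)$. Moreover, $b(\kappa)\to b_L$ as $\kappa\to0$.*

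*Proof.* Put

$$y_\kappa=\frac{\arccos(-\kappa)}\beta,\qquad g_\kappa(y)=y+\frac{v\sin\beta y}{\cos\beta y+\kappa}.$$

Then $g_\kappa:[0,y_\kappa)\to[0,\infty)$ is a bijection with $g_\kappa'\ge1$, and $f(iy)=ig_\kappa(y)$. The function $f$ has a simple pole at $iy_\kappa$.

For real $a$ and $0\le y<y_\kappa$, let $X=\cos\beta y+\kappa\cosh\beta a$. Then $X\ge\cos\beta y+\kappa>0$. Direct computation gives

$$|\cosh\beta(a+iy)+\kappa|^2=X^2+(1-\kappa^2)\sinh^2\beta a>0,$$

$$\operatorname{Im}f(a+iy)=y+\frac{vX\sin\beta y}{X^2+(1-\kappa^2)\sinh^2\beta a}\in[0,g_\kappa(y)].$$

Since $f$ is odd, it is holomorphic on $|\operatorname{Im}s|<y_\kappa$ and satisfies $|\operatorname{Im}f(s)|\le g_\kappa(|\operatorname{Im}s|)$ there.

Let $b(\kappa)=(g_\kappa^{-1})^{\circ(L-2)}(y_\kappa)$. Then $f^{\circ(L-2)}$ maps the strip $|\operatorname{Im}s|<b(\kappa)$ holomorphically into $|\operatorname{Im}s|<y_\kappa$. It is also holomorphic near $ib(\kappa)$, which it sends to $iy_\kappa$ with nonzero derivative. So $\Gamma$ is holomorphic on the strip and has a simple pole at $ib(\kappa)$. Oddness gives the other pole.

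As $\kappa\to0$, we have $y_\kappa\to b_2$. The maps $g_\kappa^{-1}$ are 1-Lipschitz and converge pointwise to $g^{-1}$. Hence $b(\kappa)\to b_L$. ∎

## Appendix E. Complete Proof of Theorem 4.2

Write $\mathcal L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Expanding the feature map gives

$$\mathrm{MMD}_{k_{\rm sm}}^2=\sum_{n\ge1}\frac{\|(I\otimes K^{\otimes(n-1)})M_n\|^2}{(n-1)!}.\tag{7}$$

**Step 1: Upper bound.** Fix $0<\tau<\operatorname{arsinh}b_L$ and $\gamma\in(0,1)$. Choose $\theta>0$ small enough for Theorem 4.1(a). By (7),

$$\|M_n\|\le\varsigma^{-n}\sqrt{n!}\;\varepsilon .$$

For $n\le(2-\gamma)\mathcal L$, the right side is at most $\varepsilon^{\gamma/2-o(1)}$. For larger $n$, use $\|M_n\|\le2\le1+n$. Therefore

$$\rho\le\max\big\{\varepsilon^{\theta\gamma/2-o(1)},\;e^{-\tau(2-\gamma)\mathcal L}\big\}.$$

The second term is the larger one for small $\varepsilon$. Letting $\gamma\to0$ and $\tau\to\operatorname{arsinh}b_L$ gives

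$$\limsup_{\varepsilon\to0}\mathcal L^{-1}\log\Omega_L(\varepsilon)\le-2\operatorname{arsinh}b_L.$$

**Step 2: A prompt with matched moments.** Use Appendix D with $m=1$ and $w=1$. For odd $n\ge3$, let $\mu_\pm$ be the law of $(\cos\alpha,0)$, where $\alpha$ has density $(1\pm\cos n\alpha)/\pi$ on $[0,\pi]$. Then $M_j=0$ for $j<n$, and (7) gives

$$\mathrm{MMD}^2_{k_{\rm sm}}\le\sum_{j\ge n}\frac4{(j-1)!}\le\frac8{(n-1)!}.$$

Choose the least odd $n\ge3$ for which this is at most $\varepsilon^2$. By Stirling's formula, $n=(2+o(1))\mathcal L$.

**Step 3: Its offset.** Put $b=b(\kappa)$ and $\tau_\kappa=\operatorname{arsinh}b$. The filled ellipse $\{\cos(\alpha+iy):\alpha\in\mathbb R,\ |y|\le\tau_\kappa\}$ lies in the strip $|\operatorname{Im}s|<b$, except for the two points $\pm ib$. By Lemma D.2 and oddness,

$$\Gamma(s)=\frac{c\,s}{s^2+b^2}+\Gamma_0(s),\qquad c\ne0,$$

where $\Gamma_0$ is holomorphic on a neighbourhood of the ellipse. Shifting the contour shows that the Fourier coefficients of $\Gamma_0(\cos\alpha)$ are $O(e^{-\tau'n})$ for some $\tau'>\tau_\kappa$.

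For the polar part, use the classical integral

$$\frac1\pi\int_0^\pi\frac{\cos n\alpha}{z-\cos\alpha}\,d\alpha=\frac{(z-\sqrt{z^2-1})^n}{\sqrt{z^2-1}}$$

at $z=ib$, where $\sqrt{z^2-1}=i\sqrt{1+b^2}$. Taking real parts gives, for odd $n$,

$$\Big|\frac1\pi\int_0^\pi\frac{\cos\alpha\,\cos n\alpha}{\cos^2\alpha+b^2}\,d\alpha\Big|=\frac{e^{-n\tau_\kappa}}{\sqrt{1+b^2}}.$$

By Lemma D.1, $\min\{\Delta_L,E_L\}\ge c_\kappa e^{-n\tau_\kappa}$ for some $c_\kappa>0$ and all large odd $n$. Hence

$$\liminf_{\varepsilon\to0}\mathcal L^{-1}\log\Omega_L(\varepsilon)\ge-2\operatorname{arsinh}b(\kappa).$$

Let $\kappa\to0$. The network $\mathsf T_1$ does not depend on $\kappa$ or $\varepsilon$. ∎

## Appendix F. Complete Proof of Theorem 4.3

**Step 1: Upper bound.** We have $k_*(x,y)=\sum_{n\ge1}a_n\langle x,y\rangle^n$, where

$$a_n=\frac{\binom{2n}n4^{-n}}{2n-1}\ge\frac1{4n^2}.$$

Thus $\mathrm{MMD}_{k_*}^2=\sum_na_n\|M_n\|^2$, and $\|M_n\|/(1+n)\le2\,\mathrm{MMD}_{k_*}$. Theorem 4.1(b) gives (i), including $\theta=1$ when $b_L>1$.

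**Step 2: Reduction of every kernel to one dimension.** Assume the bound in (ii) with $\theta>0$, and fix $\kappa$. Let $\sigma$ be a real signed measure on $[-1,1]$ with total mass zero and total variation norm at most two. Write $\sigma=\nu_+-\nu_-$ with probability measures $\nu_\pm$, and put $\sigma_n=\int s^n\,d\sigma$.

For $w\in\{\pm m^{-1/2}\}^m$, define $\mu_\pm$ as follows. Draw $s\sim\nu_\pm$. Independently for each $i$, set $\xi_i=w_i$ with probability $(1+s)/2$, and $\xi_i=-w_i$ otherwise. Let $\mu_\pm$ be the law of $(\xi,0)$, and form $Q,\mathcal D$ as in Appendix D.

Expand the feature map of $k_m$ on the cube:

$$\Psi(\xi,0)=\sum_{S\subseteq[m]}\widehat\Psi_S\prod_{i\in S}\operatorname{sgn}\xi_i,\qquad\sum_S\|\widehat\Psi_S\|^2\le1 .$$

Then

$$\int\Psi\,d(Q-\mathcal D)=t\sum_S\sigma_{|S|}\,\widehat\Psi_S\prod_{i\in S}\operatorname{sgn}w_i .$$

By Parseval's identity, the average of $\mathrm{MMD}_{k_m}^2$ over $w$ is at most $t^2\sup_n\sigma_n^2$. Choose $w$ attaining at most the average.

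Given $s$, the variable $\langle w,\xi\rangle\in[-1,1]$ has mean $s$ and variance at most $1/m$. Since $\Gamma$ is Lipschitz on $[-1,1]$, Lemma D.1 gives

$$\min\{\Delta_L,E_L\}\ge t\Big|\int\Gamma\,d\sigma\Big|-O(m^{-1/2}).$$

Letting $m\to\infty$, we obtain a constant $C'$, independent of $\sigma$, with

$$\Big|\int\Gamma\,d\sigma\Big|\le C'\Big(\sup_{n\ge1}|\sigma_n|\Big)^\theta.\tag{8}$$

Note that $\Gamma(1)>0=\Gamma(0)$. Taking $\sigma=c(\delta_1-\delta_0)$ with $c\to0$ shows that $\theta\le1$.

**Step 3: Analytic continuation.** For $\lambda\in\mathbb R$, let $\sigma^\lambda$ be the image of the complex measure $\pi^{-1/2}e^{i\lambda u-u^2}du$ on $\mathbb R$ under $u\mapsto\tanh u$. Its total variation norm is one.

On the strip $|\operatorname{Im}u|\le\pi/4$, the function $\tanh$ is holomorphic with modulus at most one. Moving the contour to $\operatorname{Im}u=\frac\pi4\operatorname{sgn}\lambda$ gives

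$$\sup_n\Big|\int s^n\,d\sigma^\lambda\Big|\le e^{\pi^2/16}e^{-\pi|\lambda|/4}.$$

Apply (8) to the real and imaginary parts of $\sigma^\lambda-\sigma^\lambda([-1,1])\,\delta_0$. The atom changes neither the moments of positive order nor the integral of $\Gamma$. Hence

$$\Big|\int_{\mathbb R}\Gamma(\tanh u)\,e^{-u^2}e^{i\lambda u}\,du\Big|\le C''e^{-\pi\theta|\lambda|/4}.$$

By Fourier inversion, $\Gamma\circ\tanh$ extends holomorphically from $\mathbb R$ to the strip $|\operatorname{Im}u|<\pi\theta/4$.

**Step 4: The pole.** We have $\tanh(iy)=i\tan y$. By Lemma D.2, $\Gamma\circ\tanh$ is holomorphic near each point $iy$ with $0\le y<\arctan b(\kappa)$, and it is unbounded as $y\uparrow\arctan b(\kappa)$.

Suppose $\arctan b(\kappa)<\pi\theta/4$. By the identity theorem, $\Gamma\circ\tanh$ agrees along this segment with the extension from Step 3. That extension is bounded on the segment, which is a contradiction. So $\theta\le\frac4\pi\arctan b(\kappa)$. Letting $\kappa\to0$ and using $\theta\le1$ gives $\theta\le\theta_L$. ∎
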